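# TWO NUMBERS, THEN THREE, THEN FIVE: WHAT IT COSTS TO SCREEN A LABEL GEOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A label geometry places $n$ classes at $n$ points. Its arrangement gain measures how well those points serve a distance softmax when the classes are assigned to them at random. Recent work screens geometries for this gain with two numbers of the Gram matrix. We determine how far such a screen can be improved.

A screen here is any continuous summary by $m$ numbers, chosen before the task and read out by any task-dependent rule. The geometries share one scale and one temperature $\tau$, measured in units of the mean squared radius. They may have any rank, and no squared radius exceeds twice the mean. The scores are bounded in $\ell_1$. We prove matching bounds in three regimes.

- As $\tau\to\infty$, an error of smaller order than $\tau^{-k}$ takes exactly $p(k)$ numbers, the number of partitions of $k$. This holds for $k\ge2$ and $n$ large in terms of $k$. The known two scalars are the case $p(2)=2$.
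- At any fixed $\tau$, a small error $\varepsilon$ takes $\exp(\Theta(\sqrt{\ln(1/\varepsilon)}))$ numbers, for every $n\ge1/\varepsilon$.
- As $\tau\to0$ at fixed $n\ge3$, a bounded error takes all $(n-2)(n+1)/2$ free entries of the Gram matrix.

The lower bounds apply even to ranking geometries, on tasks whose scores are exact posteriors.

## 1 INTRODUCTION

**A screen trades a Gram matrix for a few numbers.** Anonymous (2027), below *the source*, splits the information gain of a label geometry into three parts. One of them, the arrangement gain, is what survives shuffling the labels, counted above a reference level. To second order around the regular simplex it depends on the Gram matrix $K$ only through $\operatorname{Var}(\operatorname{diag}K)$ and $\operatorname{tr}K^2$. The source reports that these two scalars order its candidates well and miss the level in bits. This leaves open whether a third number would help, whether a better pair exists, and whether any short list works far from the simplex.

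**Radii and spectrum together can miss nearly the whole gain.** Let $d\ge2$ be a power of two and $n=2^d$. Compare the cube $\{\pm\sqrt{r/d}\}^d$ with the cross-polytope $\{\pm\sqrt r\,e_i\}$, each vertex of the latter repeated $n/2d$ times. The two have the same radii and the same spectrum.

Take noiseless scores, unit temperature and $r=d\ln d$. Under every assignment the cube collects $\ln n-d\ln(1+d^{-4})$ nats, while the cross-polytope collects at most $\ln 2d$. One more scalar would separate this pair. Our question is how many are needed to separate every pair, on every task.

**Contributions.**

1. **A screen that recovers the level (Section 3).** For every $k$ there are $p(k)$ polynomial scalars whose error falls geometrically in $k$. The bound is uniform in $n$ and does not require closeness to the simplex. At $k=2$ they are the source's scalars.
2. **Three matching lower bounds (Section 4).** They hold against every continuous screen, polynomial or not, with any read-out. The main construction hides $2^s$ free parameters in a nearly equidistant geometry, and makes each one visible in the gain at scale $e^{-O(s^2)}$.

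With $r$ the mean squared radius divided by the temperature, the results are as follows.

| regime | target error | numbers needed | restriction |
|---|---|---|---|
| $r\to0$ | $o(r^k)$ | exactly $p(k)$ | $k\ge2$, fixed $n\ge n_0(k)$ |
| $r$ fixed | $\varepsilon\to0$ | $\exp(\Theta(\sqrt{\ln(1/\varepsilon)}))$ | $n\ge1/\varepsilon$ |
| $r\to\infty$ | bounded | exactly $(n-2)(n+1)/2$ | fixed $n\ge3$ |

**Scope.** The temperature is common to the geometries compared, as in the source's theorems. Rank is unrestricted, which is its case $d=n-1$. The upper bounds use a cap on the radii and an $\ell_1$ bound on the scores. All statements are worst-case, so none contradicts the source's measured correlations. Appendix B discusses related work.

## 2 THE MEASURE: SCREENS, READ-OUTS AND TIES

**The temperature is absorbed into the Gram matrix.** Put $C=I-\frac1n\mathbf 1\mathbf 1^\top$ and

$$\mathcal K(r)=\{K\succeq0:\ K\mathbf 1=0,\ \operatorname{tr}K=nr,\ K_{ii}\le2r\text{ for all }i\}.$$

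In the source's units, $r=d/\tau$. This convex set has dimension $D=(n-2)(n+1)/2$. The simplex $K_s=\frac{nr}{n-1}C$ lies in its relative interior. We write $K_\pi$ for $K$ relabelled by a uniformly random permutation $\pi$.

**A task is a law of scores and labels.** Fix $B\ge1$. A *task* is a finitely supported law of $(g,y)$. The label $y$ is uniform on $[n]$, which is the source's macro average. The score vector satisfies $\sum_\ell g_\ell=1$ and $\|g\|_1\le B$.

The decoder is the softmax of $-(g-e_\ell)^\top K(g-e_\ell)$ over $\ell$. Up to a constant in $\ell$, its logits are

$$\xi(K,g)=2Kg-\operatorname{diag}K.$$

The information gain and its mean over relabellings are

$$\mathrm{IG}(K)=\mathbb E\Big[\xi_y-\ln\frac1n\sum_\ell e^{\xi_\ell}\Big],\qquad M_1(K)=\mathbb E_\pi\,\mathrm{IG}(K_\pi).$$

We use nats; divide by $\ln2$ for bits. The arrangement gain is $M_1(K)$ minus a level that does not depend on $K$, so we work with $M_1$.

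**One symmetric function carries the geometry.** Define

$$\Phi(K,g)=\mathbb E_\pi\ln\frac1n\sum_\ell e^{\xi_\ell(K_\pi,g)}.$$

The matrix $\mathbb E_\pi K_\pi$ has constant diagonal, constant off-diagonal, zero row sums and trace $nr$. It is therefore $K_s$, as the source observes. Since $\xi$ is linear in $K$,

$$M_1(K)=\mathbb E\,\xi_y(K_s,g)-\mathbb E\,\Phi(K,g).\tag{1}$$

The function $\Phi(K,\cdot)$ is symmetric in the entries of $g$ and depends only on $Cg$. In its definition we may permute $g$ instead of $K$.

**The read-out may know everything about the task.** A *screen* is a continuous map $f:\mathcal K(r)\to\mathbb R^m$. It may depend on $n,r,B$, but not on the task. The best error with $m$ numbers is

$$\operatorname{err}(m)=\inf_f\ \sup_{\text{task}}\ \inf_{F:\mathbb R^m\to\mathbb R}\ \sup_{K\in\mathcal K(r)}\big|M_1(K)-F(f(K))\big|.$$

**The hard tasks are calibrated and symmetric.** For a probability vector $g$, let $T_g$ be the task that permutes $g$ uniformly and draws the label from the result. Its scores are the exact posterior, and least squares on these scores as features reproduces them. Every relabelling of a geometry scores the same on $T_g$, so $M_1=\mathrm{IG}$ there.

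A screen *ties across a gap* $\Delta$ if $f(K)=f(K')$ for two geometries whose gains on some $T_g$ differ by at least $\Delta$. No read-out can then rank the two, and every read-out errs by at least $\Delta/2$.

**Lemma 1 (antipodal pairs).** *Let $Q\subset\mathcal K(r)$ be a compact convex set of dimension $N$, symmetric about $K_0$. Suppose each $K$ on its relative boundary has a probability vector $g$ with $|\Phi(K,g)-\Phi(2K_0-K,g)|\ge\Delta$. Then every screen with $m<N$ ties across the gap $\Delta$.*

*Proof.* The Borsuk–Ulam theorem says that a continuous map $S^{N-1}\to\mathbb R^{N-1}$ takes the same value at some antipodal pair. Apply it to $f$ on the boundary of $Q$, and use (1) on $T_g$. ∎

Every lower bound below comes from this lemma, so each limits the order as well as the level.

## 3 THEORY: A SCREEN WITH ONE NUMBER PER PARTITION

**The weights are power sums of the scores.** Let $\Lambda_k$ be the set of partitions of size at most $k$ with no part equal to 1, the empty partition included. Padding with ones shows that $|\Lambda_k|=p(k)$. Put

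$$P_\lambda(g)=\prod_{j\in\lambda}\ \sum_\ell\Big(g_\ell-\frac1n\Big)^j,\qquad P_\emptyset=1.$$

These span the symmetric polynomials of degree at most $k$ in $Cg$. For $n\ge k$ they are linearly independent on the probability vectors, because the first $n$ power sums in $n$ variables are algebraically independent.

**Theorem 2 (the screen).** *Let $k\ge1$ and $q=\tanh((2B+1)r)$. For every $n$ there are relabelling-invariant polynomials $f_\lambda(K)$, $\lambda\in\Lambda_k$, such that*

$$\Big|\Phi(K,g)-\sum_{\lambda\in\Lambda_k}f_\lambda(K)P_\lambda(g)\Big|\le\frac{4q^{k+1}}{1-q}$$

*for all $K\in\mathcal K(r)$ and all $g$ with $\sum_\ell g_\ell=1$ and $\|g\|_1\le B$. Hence $\operatorname{err}(p(k))\le4q^{k+1}/(1-q)$.*

The read-out is linear. Its weights $\mathbb E\,P_\lambda(g)$ take one pass over the texts.

**The source's screen is the case $k=2$.** Put $\vartheta=q/((2B+1)r)$. Appendix A.1 shows that the approximation of $\mathbb E\,\Phi$ at $k=2$ is

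$$-r\vartheta+\frac{\vartheta^2}{2}\Big[\operatorname{Var}(\operatorname{diag}K)+\frac{4\,\mathbb E\|Cg\|^2}{n(n-1)}\operatorname{tr}K^2\Big].\tag{2}$$

The bracket is the source's coefficient $\bar V$, with its infinite-temperature constant $c_G$.

## 4 RESULTS: NO SCREEN DOES BETTER

**At high temperature every partition is needed.**

**Theorem 3 (exact count).** *For each $k\ge2$ there is $n_0(k)$ with the following property. For fixed $n\ge n_0(k)$, $B\ge1$ and $p(k-1)\le m<p(k)$,*

$$\operatorname{err}(m)=\Theta(r^k)\qquad(r\to0).$$

For large $n$ the best error therefore falls in steps.

| numbers | 1 | 2 | 3–4 | 5–6 | 7–10 |
|---|---|---|---|---|---|
| best error | $r^2$ | $r^3$ | $r^4$ | $r^5$ | $r^6$ |

No pair of scalars improves on the order of the source's pair. A third number buys one more order, and a fourth buys none.

**At fixed temperature the best error is $m^{-\Theta(\ln m)}$.**

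**Theorem 4 (the rate).** *Fix $r>0$ and $B\ge1$. There are $c_1,c_2>0$, depending only on $r$ and $B$, such that for all $m\ge2$*

$$\operatorname{err}(m)\le c_2\,e^{-c_1\ln^2m}\quad\text{for every }n,$$

$$\operatorname{err}(m)\ge e^{-c_2\ln^2m}\quad\text{for every }n\ge e^{c_2\ln^2m}.$$

*In particular, for small $\varepsilon$ and every $n\ge1/\varepsilon$, the least $m$ with $\operatorname{err}(m)\le\varepsilon$ is $\exp(\Theta(\sqrt{\ln(1/\varepsilon)}))$.*

This count does not grow with $n$ and is below every power of $1/\varepsilon$. It is also above every power of $\ln(1/\varepsilon)$.

The hard geometries are mild: all their squared distances lie within one eighth of $2r$. The proof also shows that a description of the geometry by a bit string, with no continuity assumed, needs $\exp(\Omega(\sqrt{\ln(1/\varepsilon)}))$ bits in the same range.

**At low temperature not one coordinate can be saved.**

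**Theorem 5 (no compression).** *For each $n\ge3$ there is $c_n>0$ such that, for all $r>0$ and $B\ge1$,*

$$\operatorname{err}(m)\ge c_nr-\tfrac12\ln n\quad\text{if }m<D,\qquad\operatorname{err}(D)=0.$$

The error can exceed $\ln n$ because the information gain is unbounded below.

## 5 CONCLUSION

The two-scalar screen is the second member of a family indexed by integer partitions. Under the hypotheses of Section 2, that family has the optimal size at each order in high temperature. At fixed temperature it has the optimal error, up to a constant in the exponent. At low temperature no screen shorter than the Gram matrix has bounded error.

**What remains open.** The gap $1-q$ shrinks exponentially with $Br$, so Theorem 2 is not a practical recipe at the source's operating temperatures. We do not determine the best dependence on $r$ in Theorem 4. We also do not treat scores bounded only in $\ell_2$, a prescribed small rank, or a temperature refit for each geometry.

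## A PROOFS, STEP BY STEP

Throughout, $\kappa_j(v)$ is the $j$-th cumulant of a uniformly chosen entry of the vector $v$. As a subscript, $\pi$ is a permutation; elsewhere it is the usual constant.

### A.1 A ZERO-FREE STRIP GIVES THE SCREEN

This subsection proves Theorem 2, which supplies the upper bounds of Theorems 3 and 4.

**Proof of Theorem 2.** We have $|K_{ij}|\le2r$, so every logit is at most $A=2r(2B+1)$ in absolute value. Put

$$\varphi(t)=\mathbb E_\pi\ln\frac1n\sum_\ell e^{t\xi_\ell(K_\pi,g)}.$$

On the strip $|\operatorname{Im}t|<\pi/2A$ each exponential has positive real part. So $\varphi$ is holomorphic there, and $|\operatorname{Im}\varphi|<\pi/2$.

The map $t(u)=\frac2A\operatorname{artanh}u$ sends the unit disc into this strip, with $t(0)=0$ and $t(q)=1$. Write $\psi(u)=\varphi(t(u))=\sum_{j\ge1}\psi_ju^j$. For $\rho<1$ and $j\ge1$,

$$\psi_j\rho^j=\frac{i}{\pi}\int_0^{2\pi}\operatorname{Im}\psi(\rho e^{i\omega})\,e^{-ij\omega}\,d\omega.$$

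Hence $|\psi_j|\le\pi<4$. Since $\Phi=\psi(q)$, truncating after $j=k$ costs at most $4q^{k+1}/(1-q)$.

The truncation is a linear combination of the terms $\mathbb E_\pi\kappa_j(\xi(K_\pi,g))$ with $j\le k$, and its coefficients depend only on $A$ and $k$. Each term is a relabelling-invariant polynomial in $K$. It is also a symmetric polynomial of degree at most $k$ in $Cg$. Expanding in the $P_\lambda$ by a fixed linear rule defines the $f_\lambda$. Equation (1) then gives the bound on $\operatorname{err}$. ∎

**Proof of (2).** The series of $\operatorname{artanh}$ has no quadratic term. So the truncation at $k=2$ is $\vartheta\,\mathbb E_\pi\kappa_1+\frac12\vartheta^2\,\mathbb E_\pi\kappa_2$, with $\vartheta=2q/A$. Here $\kappa_1=-r$.

The cross term of $\kappa_2$ has mean zero, because $\mathbb E_\pi[K_\pi\operatorname{diag}K_\pi]$ is a constant vector with sum zero. Finally $\mathbb E_\pi K_\pi^2=\frac{\operatorname{tr}K^2}{n-1}C$. ∎

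### A.2 THE LEADING COEFFICIENTS MOVE INDEPENDENTLY

This subsection proves Theorem 3. Let $n\ge k$. On symmetric matrices with $K\mathbf 1=0$, define homogeneous polynomials $V_\lambda$, $\lambda\in\Lambda_k$, by

$$V_\emptyset(K)=\operatorname{Var}(\operatorname{diag}K),\qquad\mathbb E_\pi\kappa_j(K_\pi g)=\sum_{|\lambda|=j}V_\lambda(K)P_\lambda(g)\quad(2\le j\le k).$$

**Lemma 6 (independence).** *For $n\ge n_0(k)$, the map $V=(V_\lambda)_{\lambda\in\Lambda_k}:\mathcal K(1)\to\mathbb R^{p(k)}$ has surjective differential at some relative interior point.*

*Proof.* It suffices to find one symmetric $K$ with $K\mathbf 1=0$, not necessarily positive, at which $(\operatorname{tr},V)$ has a Jacobian of full rank. Full rank then holds on a dense open set, and by homogeneity that set is invariant under scaling. It therefore meets the relative interior of $\mathcal K(1)$.

*The family.* Reserve $p(k)-1$ *probe* indices and two further indices. Split the remaining *bulk* indices into $k$ groups whose sizes differ by at most one. Give each probe $t$ a zero-sum vector $u_t\in\mathbb R^k$.

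Put $H_{ti}=H_{it}=u_{t,c}$ for $i$ in group $c$. Give the two further indices diagonal entries $b_1,b_2$. All other entries of $H$ are zero.

Let $K=CHC$, and let $n\to\infty$ with $(u,b)$ fixed. The row sums of $H$ are bounded, and so is their total. Hence $K=H+O(1/n)$ entrywise, and

$$\operatorname{tr}K\to b_1+b_2,\qquad nV_\emptyset\to b_1^2+b_2^2.$$

*The limit of the cumulants.* Take $g$ with $Cg=Cx$, where $x$ is fixed and supported on $k$ labels. Then $P_\lambda(g)$ tends to $\tilde P_\lambda(x)=\prod_{j\in\lambda}\sum_ix_i^j$. Place these $k$ labels at random indices, and let $2\le j\le k$. There are three cases.

- All $k$ labels land in the bulk, in groups $c_1,\dots,c_k$. The vector $Kx$ has mean zero. Its probe entries are $\sum_ix_iu_{t,c_i}+O(1/n)$ and its other entries are $O(1/n)$. So $n\kappa_j(Kx)\to\sum_t(\sum_ix_iu_{t,c_i})^j$.
- Exactly one label $i$ lands on a probe, namely $t$. This has probability $(1+o(1))/n$, and then $\kappa_j(Kx)\to x_i^j\kappa_j(u_t)$.
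- Two or more labels land on probes, or none does and some label lands on one of the two further indices. These events contribute $O(n^{-2})$ to $\mathbb E_\pi\kappa_j$.

Let $U_{t,i}$ be independent uniformly chosen entries of $u_t$. Then

$$n\,\mathbb E_\pi\kappa_j(K_\pi g)\to\sum_t\Big[\mathbb E\Big(\sum_ix_iU_{t,i}\Big)^j+\kappa_j(u_t)\sum_ix_i^j\Big].$$

Write $\kappa_\lambda=\prod_{j\in\lambda}\kappa_j$. By the moment–cumulant formula, the bracket equals $\sum_{|\lambda|=j}N_\lambda\kappa_\lambda(u_t)\tilde P_\lambda(x)$ with positive integers $N_\lambda$. The $\tilde P_\lambda$ are linearly independent on $\mathbb R^k$. Therefore

$$nV_\lambda(K)\to N_\lambda\sum_t\kappa_\lambda(u_t)\qquad(\lambda\ne\emptyset).$$

All these are polynomials of degree at most $k$ in $(u,b)$, so their derivatives converge too.

*The rank of the limit.* The cumulants $\kappa_2,\dots,\kappa_k$ are triangular in the power sums. They are thus algebraically independent on zero-sum vectors of $\mathbb R^k$. So no nontrivial linear combination of the $\kappa_\lambda$, $\lambda\ne\emptyset$, is constant.

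It follows that the directional derivatives of $(\kappa_\lambda)_{\lambda\ne\emptyset}$, over all points and directions, span $\mathbb R^{p(k)-1}$. Choose a basis among them and realise one basis vector at each probe. With $b_1\ne b_2$ the limiting Jacobian has full rank. So does the Jacobian for all large $n$. ∎

**Proof of Theorem 3.** The upper bound is Theorem 2 at order $k-1$, since $q\le(2B+1)r$.

For the lower bound, uniformly over $K\in\mathcal K(1)$ and probability vectors $g$,

$$\Phi(rK,g)=\sum_{j\le k}\frac{r^j}{j!}\,\mathbb E_\pi\kappa_j(\xi(K_\pi,g))+O(r^{k+1}).$$

Expand the sum in the $P_\lambda$. The coefficient of $P_\emptyset$ is $-r+\frac{r^2}2(V_\emptyset(K)+O(r))$. For $\lambda\ne\emptyset$ the coefficient is

$$\frac{(2r)^{|\lambda|}}{|\lambda|!}\big(V_\lambda(K)+O(r)\big).$$

By Lemma 6 there is a closed ball $Q\subset\mathcal K(1)$ of dimension $p(k)$ on which $V$ is injective. By compactness, the values of $V$ at antipodal boundary points $K,K'$ differ by at least a positive constant.

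For small $r$, some coefficient therefore differs by $\Omega(r^k)$ between $rK$ and $rK'$. The $P_\lambda$ are linearly independent, and all norms on their span are equivalent. So some probability vector has $|\Phi(rK,g)-\Phi(rK',g)|=\Omega(r^k)$. Apply Lemma 1 to $rQ$. ∎

### A.3 A NEARLY EQUIDISTANT FAMILY HIDES EXPONENTIALLY MANY PARAMETERS

This subsection proves Theorem 4. The lower bound comes from perturbing a small set of probe points. A Fourier character on the probes selects $s$ out of $2s$ marks carried by the other points. Each mark selects one cosine frequency along a coordinate that those points share. The logarithm in $\Phi$ then keeps the selected term large enough to detect.

**Notation.** Fix $r$ and put $\gamma=\min(r,1)/60$. Constants here depend only on $r$, and $s$ is large in terms of $r$. Let $N=10s^2$ and let $\omega$ be uniform on the $N$ angles $2\pi j/N$. Put

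$$Z(W)=\mathbb E_\omega\,e^{\gamma W\cos\omega}.$$

There are at least $4^s/(2s+1)$ subsets of $[2s]$ of size $s$, and their sums take at most $s^2+1$ values. So we can choose a family $\mathcal S$ of $2^s$ such subsets with a common sum. Call that sum $k/2$; then $k$ is even and $s^2\le k\le4s^2$.

For $S\in\mathcal S$, with $\omega_1,\dots,\omega_s$ independent copies of $\omega$, define

$$\Gamma_S(x)=\sum_{\text{bijections }a:[s]\to S}\mathbb E\left[\frac{\prod_j\cos(2a_j\omega_j)}{Z\big(\sum_jx_j\cos\omega_j\big)}\right].$$

Let $\mathcal X=[\frac1{2s},\frac1s]^s$.

**Lemma 7 (conditioning).** *There is $c_3\ge1$ such that, for all $t\in\mathbb R^{\mathcal S}$,*

$$\max_{x\in\mathcal X}\Big|\sum_St_S\Gamma_S(x)\Big|\ge e^{-c_3s^2}\|t\|_\infty.$$

*Proof.* Assume $\|t\|_\infty=|t_{S^*}|=1$, and put $G(v)=\sum_St_S\Gamma_S(v/s)$. Let $\alpha=(\alpha_1,\dots,\alpha_s)$ list the numbers $2a$, $a\in S^*$. Write $1/Z(W)=\sum_jh_jW^j$.

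*(a) One Taylor coefficient isolates $S^*$.* The coefficient of $v^\alpha$ in $\Gamma_S(v/s)$ is

$$h_k\,s^{-k}\frac{k!}{\prod_j\alpha_j!}\sum_{a:[s]\to S}\ \prod_j\mathbb E\big[\cos^{\alpha_j}\omega\,\cos2a_j\omega\big].$$

All frequencies here are at most $8s<N$, so the averages equal their continuous counterparts. A factor vanishes if $2a_j>\alpha_j$, and it equals $2^{-\alpha_j}$ if $2a_j=\alpha_j$.

Both lists sum to $k$. So only the term with $2a_j=\alpha_j$ for all $j$ survives, and it occurs only for $S=S^*$. Since $\alpha_j\le4s$ and $k\ge s^2$, we have $k!/\prod_j\alpha_j!\ge(s/4e)^k$. The coefficient of $v^\alpha$ in $G$ thus has modulus at least $|h_k|(8e)^{-k}$.

*(b) That coefficient is only exponentially small.* Through order $N-1\ge k$, the Taylor series of $Z(W)$ is that of the Bessel function $I_0(\gamma W)$. We use the product formula

$$I_0(z)=\prod_{i\ge1}(1+z^2/j_i^2),$$

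where $j_1<j_2<\cdots$ are the positive zeros of $J_0$ and $j_1<3$ (Watson, 1944, §15.41). In the reciprocal, all contributions to the coefficient of $z^k$ have the same sign. Hence $|h_k|\ge(\gamma/3)^k$. The coefficient in (a) is therefore at least $e^{-c_4s^2}$ for a constant $c_4$.

*(c) A large coefficient forces a large real value.* On the complex polydisc $|v_j|\le60$, the argument $W$ of $Z$ satisfies $|\gamma W|\le1$. Since $\mathbb E\cos\omega=0$, we get $|Z-1|\le e-2<\frac34$. So $G$ is holomorphic there and $|G|\le2^{s+2}s!$.

Let $G_L$ be its Taylor polynomial of total degree $L\ge k$. Cauchy's estimate on complex lines through the origin gives $|G-G_L|\le2^{s+2}s!\,60^{-L}$ on the unit polydisc.

Expand $G_L$ in products of the Chebyshev polynomials $T_i(4v_j-3)$. There are at most $2^{L+s}$ terms. Each has a coefficient of modulus at most $2^s\max_{[1/2,1]^s}|G_L|$. Also $|T_i(4v-3)|\le15^i$ for $|v|\le1$, by the three-term recurrence. So every Taylor coefficient of $G_L$ is at most $4^s30^L\max_{[1/2,1]^s}|G_L|$. Combining these bounds,

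$$e^{-c_4s^2}\le4^s30^L\max_{[1/2,1]^s}|G|+4\cdot8^s\,s!\,2^{-L}.$$

Take $L$ to be a sufficiently large constant multiple of $s^2$. The last term is then at most half the left side, and the lemma follows. ∎

**Proposition 8 (the hidden cube).** *Put $\zeta=e^{-(c_3+1)s^2}$ and let $n\ge\zeta^{-3}$. There are $\delta\in[\zeta^2/2,\zeta^2]$ and an affine map $t\mapsto K(t)$ from $[-\delta,\delta]^{\mathcal S}$ into $\mathcal K(r)$ with the following property. For any $t,t'$ in the cube, some probability vector $g$ has*

$$|\Phi(K(t),g)-\Phi(K(t'),g)|\ge\tfrac12\delta\zeta\,\|t-t'\|_\infty.$$

*Proof.*

*Step 1: the points.* Each index receives a type, a vector $z\in\mathbb R\times\mathbb R^{2s}$ and a weight $w$.

- A *probe type* is $u\in\{\pm1\}^{2s}$. It has $z=\sqrt{\gamma/2}\,(0,u/\sqrt{2s})$ and $w=1$.
- A *bulk type* is $(\omega,a,\sigma)$, with $\omega$ one of the $N$ angles, a mark $a\in[2s]$ and a sign $\sigma$. It has $z=\sqrt{\gamma/2}\,(\cos\omega,\sigma e_a)$ and $w=1+\gamma\sigma\cos2a\omega$.

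The formula $\mu=w/(4sN)$ defines a probability law on the $40s^3$ bulk types. Under it, $z$ has mean zero.

Give each probe type $\lfloor\zeta^2n/4^s\rfloor$ indices, and let $\delta$ be the total fraction of probes. Then $\delta\in[\zeta^2/2,\zeta^2]$. Share the remaining indices among the bulk types in proportion to $\mu$, rounding each count by at most one. The mean of all the $z_i$ then has norm $O(s^3/n)$.

*Step 2: the geometries.* Write $\chi_S(u)=\prod_{a\in S}u_a$. Put $\theta_i=\sum_St_S\chi_S(u)$ on probes of type $u$, and $\theta_i=0$ on the bulk. Then $\sum_i\theta_i=0$ and $\|\theta\|_\infty\le2^s\delta$. Define

$$H_{ij}=\langle z_i,z_j\rangle\ \ (i\ne j),\qquad H_{ii}=b+\ln w_i+\theta_i,\qquad K(t)=CHC.$$

Since $\sum_i\theta_i=0$, the trace of $K(t)$ does not depend on $t$. Choose $b$ to make it $nr$. Then $b=r-\frac1n\sum_i\ln w_i+o(1)$, and $|\ln w_i|\le r/30$.

For large $s$ this gives $|H_{ii}-r|\le r/10$. As $\|z_i\|^2\le\gamma\le r/60$, the matrix $H$ is a Gram matrix plus a positive diagonal. Also $K_{ii}=H_{ii}+o(1)$. Hence $K(t)\in\mathcal K(r)$. Its squared distances $H_{ii}+H_{jj}-2H_{ij}$ lie within $r/4$ of $2r$.

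*Step 3: the derivative.* For $x\in\mathcal X$, extend $x$ by zeros to $\mathbb R^n$ and put $g=x+\frac1n(1-\sum_jx_j)\mathbf 1$. This is a probability vector. Permute it at random and keep $K$ fixed.

Move $t$ in a direction $\dot t$, with corresponding $\dot\theta$. Since $\sum_i\dot\theta_i=0$,

$$\dot\xi_i=\dot\theta_i(2g_i-1)-\tfrac2n\langle\dot\theta,g\rangle.$$

The last term is the same for all $i$ and has mean zero. With $\rho=\operatorname{softmax}(\xi)$ we obtain

$$\dot\Phi=\mathbb E\sum_i\dot\theta_i\,\rho_i\,(2g_i-1).$$

The logits are bounded by $6r$, so $\rho_i=O(1/n)$. There are $\delta n$ probes and $\mathbb Eg_i=1/n$. So the part containing $g_i$ is $O(\delta\|\dot\theta\|_\infty/n)$.

It remains to estimate $\mathbb E[n\rho_i]$ at a probe. The first $s$ labels land on indices whose types have a joint law within $O(s\delta+s^4/n)$ of $\mu^{\otimes s}$ in total variation. When these are bulk types $(\omega_j,a_j,\sigma_j)$, put

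$$W=\sum_jx_j\cos\omega_j,\qquad X=\sum_jx_j\sigma_je_{a_j}.$$

Up to a common constant the logits equal $2Hg-\operatorname{diag}H$, because $g-e_\ell\perp\mathbf 1$. Apart from the $s$ occupied indices, and up to $O(s^3/n)$, these are

$$\gamma(W\cos\omega+\sigma X_a)-b-\ln w\quad\text{on the bulk},$$

$$\gamma\langle u,X\rangle/\sqrt{2s}-b-\theta_i\quad\text{on the probes}.$$

In the softmax normaliser, the factor $1/w$ cancels the weight in $\mu$. The mean of the exponentials is therefore

$$e^{-b}\big[Z(W)\,Y(X)+O(\delta+s^3/n)\big],\qquad Y(X)=\frac1{2s}\sum_{a=1}^{2s}\cosh\gamma X_a.$$

A given probe is occupied with probability $s/n$. Put $\eta=2^s\delta+s^4/n$. For a probe of type $u$ we conclude that

$$\mathbb E[n\rho_i]=J(u)+O(\eta),\qquad J(u)=\mathbb E_{\mu^{\otimes s}}\frac{e^{\gamma\langle u,X\rangle/\sqrt{2s}}}{Z(W)\,Y(X)}.$$

With $u$ uniform, and uniformly over the cube and over $\mathcal X$,

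$$\dot\Phi=-\delta\Big(\sum_S\dot t_S\,\mathbb E_u[\chi_S(u)J(u)]+O\big(2^s\eta\,\|\dot t\|_\infty\big)\Big).\tag{3}$$

*Step 4: the characters select the marks.* We have

$$\mathbb E_u\big[\chi_S(u)\,e^{\gamma\langle u,X\rangle/\sqrt{2s}}\big]=\prod_{a\in S}\sinh\frac{\gamma X_a}{\sqrt{2s}}\ \prod_{a\notin S}\cosh\frac{\gamma X_a}{\sqrt{2s}}.$$

This vanishes unless every $a\in S$ is the mark of one of the $s$ labels. Since $|S|=s$, the map $j\mapsto a_j$ must be a bijection onto $S$.

In that case the product equals $\prod_j\sigma_j\sinh(\gamma x_j/\sqrt{2s})$. Moreover $Y=(s+\sum_j\cosh\gamma x_j)/2s$ depends on $x$ alone. Summing over each sign gives

$$\sum_\sigma\sigma\,\mu(\omega,a,\sigma)=\frac{\gamma\cos2a\omega}{2sN}.$$

Hence

$$\mathbb E_u[\chi_SJ]=\beta(x)\,\Gamma_S(x),\qquad\beta(x)=\Big(\frac\gamma{2s}\Big)^s\ \frac{2s\prod_j\sinh(\gamma x_j/\sqrt{2s})}{s+\sum_j\cosh\gamma x_j}.$$

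The factor $\beta$ does not depend on $S$. On $\mathcal X$ it is at least $e^{-O(s\ln s)}\ge e^{-s^2}$.

*Step 5: integrate.* Take $\dot t=t-t'$ and choose $x$ by Lemma 7. The sum in (3) has modulus at least $\zeta\|\dot t\|_\infty$, and it is constant along the segment from $t'$ to $t$. The error term is $o(\zeta)\|\dot t\|_\infty$, because $2^s\eta\le4^s\zeta^2+2^ss^4\zeta^3$. Integrating (3) along the segment proves the claim. ∎

**Proof of Theorem 4.** The classical bound $p(k)\le\exp(\pi\sqrt{2k/3})$ (see Erdős, 1942) lets us take $k$ of order $\ln^2m$ in Theorem 2. This gives the upper bound.

For the lower bound, take the least sufficiently large $s$ with $2^s>m$, so that $s=O(\ln m)$. Proposition 8 makes $t\mapsto K(t)$ injective. It separates antipodal boundary points of the cube by at least $\delta^2\zeta\ge\zeta^5/4$. Lemma 1 then gives $\operatorname{err}(m)\ge\zeta^5/8$ for all $n\ge\zeta^{-3}$. Finally $\ln(1/\zeta)=O(\ln^2m)$. ∎

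**The bound in bits.** The $2^{2^s}$ vertices of the cube are also pairwise separated by at least $\zeta^5/4$. Any description that supports an error below $\zeta^5/8$ on every task must distinguish them all, so it needs at least $2^s$ bits.

### A.4 THE KINKS AT ZERO TEMPERATURE DETERMINE THE GEOMETRY LOCALLY

**Proof of Theorem 5.** Affine coordinates on $\mathcal K(r)$ give $\operatorname{err}(D)=0$. For the lower bound, let $K\in\mathcal K(1)$ and put $\Psi(K,g)=\mathbb E_\pi\max_\ell\xi_\ell(K_\pi,g)$. Then

$$r\Psi(K,g)-\ln n\le\Phi(rK,g)\le r\Psi(K,g).\tag{4}$$

We show that $K\mapsto\Psi(K,\cdot)$ is injective on some ball of dimension $D$.

*(a) The kinks give a finite set of lines.* The squared distances $d_{ij}=K_{ii}+K_{jj}-2K_{ij}$, $i<j$, are linear coordinates on the symmetric matrices with $K\mathbf 1=0$. Put $\nu_{ij}=(d_{\ell j}-d_{\ell i})_{\ell\in[n]}$. For scores summing to one,

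$$\xi_i-\xi_j=\langle\nu_{ij},g\rangle.$$

At the simplex, $\nu_{ij}$ is a positive multiple of $e_i-e_j$. So for $K$ near the simplex, each pair $i,j$ ties for the largest logit on a relatively open piece of the wall $\langle\nu_{ij},g\rangle=0$, inside the open probability simplex.

The function $\Psi(K,\cdot)$ is an average of convex piecewise affine functions, so their kinks cannot cancel. Its non-smooth set lies in the union of the permuted walls and contains a relatively open piece of each. Hence $\Psi(K,\cdot)$ determines the set of lines

$$\{\mathbb R\,\Pi\nu_{ij}:\ i<j,\ \Pi\text{ a permutation matrix}\}.$$

*(b) Generically the lines are distinct.* Suppose $\Pi\nu_{ij}$ and $\Pi'\nu_{i'j'}$ are parallel for all values of the distances. Their entries are linear forms, and two entries of $\nu_{ij}$ are not proportional. So the ratio of the two vectors is a constant.

The only entries of $\nu_{ij}$ that involve a single variable are $\pm d_{ij}$. This forces $(i,j)=(i',j')$ and a ratio of $\pm1$. For $\ell\ne i,j$, the negative of $d_{\ell j}-d_{\ell i}$ is not an entry, so the ratio is $1$. The $n$ entries are distinct forms, so $\Pi=\Pi'$.

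Every other coincidence of two lines is thus a proper homogeneous algebraic condition. Choose $K_0\in\mathcal K(1)$ near the simplex that avoids all of them.

*(c) Near $K_0$ the lines determine $K$.* On a small closed ball $Q\subset\mathcal K(1)$ around $K_0$, the lines stay in disjoint neighbourhoods of their positions at $K_0$. Suppose $K,K'\in Q$ have the same function $\Psi$. Then $\nu_{ij}(K')=c_{ij}\nu_{ij}(K)$ for scalars $c_{ij}$.

Now $\nu_{ij}+\nu_{jl}=\nu_{il}$, and the two summands are linearly independent near the simplex. So $c_{ij}=c_{jl}=c_{il}$, and all the $c_{ij}$ are equal. The $i$-th entry of $\nu_{ij}$ is $d_{ij}$, so $K'$ is a multiple of $K$. The traces agree, hence $K'=K$.

*(d) Compactness finishes the proof.* On the boundary of $Q$, the function

$$K\mapsto\max_g|\Psi(K,g)-\Psi(2K_0-K,g)|$$

is continuous and positive, where $g$ ranges over probability vectors. Call its minimum $2c_n$. By (4), antipodal boundary points of $rQ$ are separated by at least $2c_nr-\ln n$. Lemma 1 applies with $N=D$. ∎

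## B RELATED WORK: SCREENS, SYMMETRIC FUNCTIONS AND WIDTHS

**The question and its second-order answer come from the source.** The arrangement gain, the mean $\mathbb E_\pi K_\pi=K_s$, the two quadratic invariants and the constant $c_G$ are due to Anonymous (2027). Its Theorem 7 counts invariants at second order around the simplex. We know of no earlier bound on the size of a general screen for this gain. Random assignments of codewords to classes were studied empirically by Dietterich & Bakiri (1995) and Evron et al. (2023).

**Counting symmetric polynomials by partitions is known.** Bachmayr et al. (2021, Theorem 2.5) obtain the upper rate $\exp(-\alpha\ln^2P)$ with $P$ parameters. Their result concerns a class of analytic symmetric functions, when the degree is at least a constant times the number of variables. The counting behind our upper bound is the same, and Tahmasebi & Weber (2026) also use it to obtain dimension-free laws. Approximating a log-partition function from a zero-free region, by a change of variable and a truncation, is the method of Barvinok (2016).

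These results leave open whether gains of label geometries, which form a very restricted family of symmetric functions, admit much shorter nonlinear summaries. Theorems 3 and 4 show that they do not.

**The topological step is standard, and the work lies in finding the sphere.** Lemma 1 is the lower-bound method of DeVore et al. (1989) for continuous nonlinear approximation. Topological arguments bound the latent dimension of set networks in Wagstaff et al. (2022) and Syed et al. (2026), and the state size of softmax attention in He & Yu (2026). Zweig & Bruna (2022) prove exponential width bounds for sum-pooled analytic features against a purpose-built target. Dexter et al. (2024) prove space bounds for summaries of a dataset under logistic loss.

In our problem the target is fixed by the decoder, and the hard instances must be positive semidefinite Gram matrices of a given trace. Lemma 6 is in the spirit of the independence of connected subgraph densities (Erdős et al., 1979). Proposition 8 supplies the quantitative construction that meets both constraints.
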